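\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\X}{\mathbb X}
\newcommand{\W}{\mathcal W}
\newcommand{\jc}{\mathcal J}
\newcommand{\ec}{\mathcal E}
\newcommand{\kc}{\mathcal K}
\newcommand{\dc}{\mathcal D}
\newcommand{\gc}{\mathcal G}
\newcommand{\qc}{\mathcal Q}
\newcommand{\rc}{\mathcal R}
\newcommand{\mc}{\mathcal M}
\newcommand{\nc}{\mathcal N}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\free}{i\ \mathrm{free}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
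\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Id}{Id}

\begin{document}

\title{Soliton resolution and $N$-body motion for minimizers of Multi-Population Mean Field Games with generic Coulomb-type interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the long time behavior of the minimizers of a non-convex quadratic Mean Field Game on $\R^d$. In this game $N$ populations, with no self-interaction and with bounded terminal costs, interact through symmetric potentials with tails $c_{ij}|x|^{-\alpha}$, where $0<\alpha<\min(2,d)$ and the signs are arbitrary. We assume a non-threshold condition, which holds for almost every choice of the couplings. The populations then split into Hartree solitons and anisotropic Gaussians, whose centers recede along a homothetic orbit of a classical many-body problem. The profiles are approached in a time-integrated sense for a finite horizon, and as $t\to\infty$ for infinite horizon limits. The minimal cost is $e_*T+AT^{(2-\alpha)/(2+\alpha)}+B\log T+O(1)$, and we identify the three constants. No uniqueness or non-degeneracy of ground states or of central configurations is required.
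\end{abstract}

\section{Introduction}

This paper describes what $N\ge2$ populations of agents do over a long horizon $T$ when they attract or repel each other in the whole space. The model is the quadratic Mean Field Game (MFG) of De Pascale and Nenna \cite{DN}: for $i=1,\dots,N$,
\begin{equation}\label{mfg}
\boxed{\left\{\begin{array}{l}
-\partial_tu^i-\frac12\Delta u^i+\frac12|\nabla u^i|^2=\sum_{j\ne i}V^{ij}*\rho^j_t,\\[2pt]
\partial_t\rho^i-\frac12\Delta\rho^i-\Div(\rho^i\nabla u^i)=0,\\[2pt]
\rho^i(0,\cdot)=\rho^i_0,\quad u^i(T,\cdot)=g^i .
\end{array}\right.}
\end{equation}
In \cite{DN} this system is derived, for non-negative potentials, as the optimality condition of the non-convex problem
\begin{equation}\label{var}
\boxed{\min\Big\{\jc_T(\rho,v)\ \Big|\ \partial_t\rho^i-\tfrac12\Delta\rho^i+\Div(\rho^iv^i)=0,\ \rho^i(0,\cdot)=\rho_0^i\ \ \forall i\Big\}}
\end{equation}
where
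\[
\jc_T=\sum_i\int_0^T\!\!\int\frac{|v^i|^2}2\dd\rho^i_t\dd t+\sum_{i<j}\int_0^T\!\!\iint V^{ij}(x-y)\dd\rho^i_t(x)\dd\rho^j_t(y)\dd t+\sum_i\int g^i\dd\rho^i_T .
\]
All our statements concern minimizers of \eqref{var}. These are equilibria, since each population minimizes its own cost when the others are frozen.

We need a few stationary notions. A \emph{state} of a non-empty set $S\subset\{1,\dots,N\}$ is a family $\rho=(\rho^i)_{i\in S}$ of probability densities with finite Fisher information $I(\rho^i)=4\|\nabla\sqrt{\rho^i}\|_{L^2}^2$. We always denote by $X=(X^i)$ independent random variables with laws $\rho^i$. The \emph{Hartree energy} and its infimum are
\[
\ec_S(\rho)=\frac18\sum_{i\in S}I(\rho^i)+\sum_{i<j\ \mathrm{in}\ S}\E\,V^{ij}(X^i-X^j),\qquad e(S)=\inf\ec_S .
\]
Minimizers of $\ec_S$ are called \emph{ground states}, or solitons. For the full set we write $\ec$ and $e_*$. Note that $e(\{i\})=0$.

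A set $S$ is \emph{stable} if $e(S)<e(S')+e(S\setminus S')$ whenever $\emptyset\ne S'\subsetneq S$. A \emph{channel} is a partition $P$ of $\{1,\dots,N\}$ into stable sets with $\sum_{S\in P}e(S)=e_*$. Channels always exist (Section \ref{sec:stat}). We write $i\sim j$ if $i$ and $j$ belong to the same block. Blocks with at least two elements are \emph{clusters}, and a population which is alone in its block is \emph{free}.

Our standing assumptions are the following.
\begin{enumerate}
\item[(A1)] Each $\rho^i_0$ is a probability density with finite second moment and finite entropy $\Ent(\rho^i_0)=\int\rho^i_0\log\rho^i_0$.
\item[(A2)] Each $g^i$ is bounded and continuous.
\item[(A3)] The $V^{ij}=V^{ji}$ are even Borel functions and, for some $0<\alpha<\min(2,d)$ and $c_{ij}\in\R$,
\[
\big|V^{ij}(x)-c_{ij}|x|^{-\alpha}\big|\le C|x|^{-\alpha}(1+|x|)^{-1}.
\]
\item[(A4)] There are a channel $P$ and $\eta>0$ such that every state satisfies
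\[
\ec(\rho)\ge e_*+\eta\sum_{i<j,\ i\not\sim j}\E|X^i-X^j|^{-\alpha}.
\]
\end{enumerate}

\begin{rmk}
For $d\ge2$, (A3) allows $\pm1/|x|$ and the truncated Coulomb potential used in the simulations of \cite{DN}. Assumption (A4) says that $P$ stays optimal when the couplings between its blocks are slightly lowered. By Proposition \ref{generic} it holds for almost every choice of the couplings, and it determines $P$. It also holds for all purely repulsive and all purely attractive Riesz potentials $c_{ij}|x|^{-\alpha}$, and every partition occurs.
\end{rmk}

Set
\[
\beta=\frac2{2+\alpha}\in\Big(\frac12,1\Big),\qquad\gamma=2\beta-1=1-\alpha\beta,\qquad k=\frac1{\sqrt{\beta(1-\beta)}} .
\]
Let $\X$ be the set of $a\in(\R^d)^N$ such that $a^i=a^j$ if and only if $i\sim j$, and define
\[
U(a)=\sum_{i<j,\ i\not\sim j}\frac{c_{ij}}{|a^i-a^j|^\alpha},\quad\Phi(a)=U(a)+\frac{|a|^2}2,\quad F=\min_\X\Phi,\quad\mc=\{a\in\X:\Phi(a)=F\}.
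\]
Let $r=r_T$ be the increasing solution on $[0,T]$ of the Kepler problem
\begin{equation}\label{kepler}
\ddot r=-r^{-1-\alpha},\qquad r(0)=0,\qquad\dot r(T)=0 .
\end{equation}
The elements of $\mc$ are the \emph{minimal central configurations} of the Lagrangian $\frac12|\dot x|^2+U(x)$ on $\X$, for which each block $S$ is a body of mass $|S|$. For $a\in\mc$, the curve $r(t)a$ is a homothetic orbit of this mechanical system. For $a\in\mc$ and $i$ free we put
\begin{equation}\label{sigma}
\Sigma_i(a)=\Big(\Id+\frac4{k^2}D^2_{ii}U(a)\Big)^{-1/2},\qquad b(a)=\frac14\sum_{\free}\tr\Sigma_i(a)^{-1},\qquad b_*=\min_\mc b,
\end{equation}
where $D^2_{ii}$ is the Hessian with respect to $a^i$. Our first result (Theorem \ref{cost}) is that, under (A1)--(A4),
\begin{equation}\label{expansion}
\boxed{\min\jc_T=e_*T+AT^\gamma+B\log T+O(1)}
\end{equation}
as $T\to\infty$, with
\[
A=F\int_0^1r_1(t)^{-\alpha}\dd t,\qquad B=b_*-\frac d4\,\#\{\text{free populations}\}.
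\]

Each term reflects a feature of the minimizers (Theorem \ref{finite}). Clusters are close to solitons outside a set of times of bounded measure. The barycenters follow an orbit $r_T(t)a$ with $a\in\mc$. Free populations are close, in a time-integrated sense, to Gaussians deformed by the tidal field of the other bodies. For every limit of minimizers as $T\to\infty$ we obtain convergence as $t\to\infty$ (Theorem \ref{infinite}). In particular, for some $a\in\mc$ which minimizes $b$, every free population satisfies
\[
\boxed{\mathrm{Law}\Big(\frac{X^i_t-(kt)^\beta a^i}{\sqrt t}\Big)\longrightarrow\nc\big(0,\Sigma_i(a)\big)}
\]
in the Wasserstein distance $\W_2$, where $\nc(y,\Gamma)$ is the Gaussian with mean $y$ and covariance $\Gamma$. For instance, four populations in $\R^3$ with equal Coulomb repulsions form a regular tetrahedron which expands like $t^{2/3}$. We do not treat non-minimizing equilibria, unbounded terminal costs, or the couplings excluded by (A4), such as those giving two blocks a zero total coupling.

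The long time behavior of MFGs \cite{LL} is best understood on the torus. There solutions stay near a stationary one for monotone \cite{CLLP} and mildly non-monotone \cite{CP} couplings. See \cite{CM} for non-convex potential games and \cite{GKM} for a local turnpike property with two populations. In the whole space, self-similar spreading of one population with local repulsion was predicted in \cite{BGU} and proved for first-order games on the line in \cite{Mu}. Stationary states for attractive couplings are constructed in \cite{BC,KWZ}, and solitons moving like classical particles appear at a formal level in \cite{USG}. We know of no earlier long time result for \eqref{var}.

Two other lines of work are close in spirit. Homothetic motions of minimal configurations are known to minimize the action of the classical $N$-body problem \cite{MV,dLM}. For dispersive Hartree equations, particular multi-solitons which follow a classical orbit are constructed in \cite{KMR,GSW}. Here the resolution is proved for all minimizers and all initial data satisfying (A1).

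We borrow the localization formula, cluster decompositions and the harmonic approximation from the theory of Schr\"odinger operators \cite{CFKS}. Stability is the strict binding inequality of \cite{Li}. These linear tools apply because a population does not interact with itself, so that the interaction is affine in each $\rho^i$. We also use that the total variance of independent variables equals the variance of their sum. This controls the width of the populations even along degenerate directions of $\mc$.

Section \ref{sec:var} rewrites $\jc_T$ in terms of $\ec$. Section \ref{sec:stat} deals with stable sets and with (A4). Section \ref{sec:trap} contains the main estimate, a sharp lower bound for $\ec$ in a weak harmonic trap. In Section \ref{sec:long} we reduce the game to that estimate and prove the theorems. Section \ref{sec:ex} gives examples, and the Appendix states the classical inequalities we use. Constants $c,C>0$ depend only on the data in (A1)--(A4), and never on $T$.

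\section{Variational formulation}\label{sec:var}

In this section and the next, (A4) is assumed only where it is mentioned. We set $\ec_S=+\infty$ when some Fisher information is infinite.

\begin{lem}\label{basic}
\begin{enumerate}
\item[(i)] $\frac1{16}\sum_{i\in S}I(\rho^i)-C\le\ec_S(\rho)\le\sum_{i\in S}I(\rho^i)+C$.
\item[(ii)] For every state, $V^{ij}*\rho^j$ is bounded and vanishes at infinity. If $S$ and $S'$ are disjoint, then $e(S\cup S')\le e(S)+e(S')$.
\item[(iii)] $\ec_S$ is narrowly lower semicontinuous, and on its sublevel sets narrow convergence implies $L^1$ convergence.
\end{enumerate}
\end{lem}

\begin{proof}
We have $|V^{ij}(x)|\le C|x|^{-\alpha}$ and $\alpha<2$, so (i) follows from Hardy's inequality \eqref{hardy}. Using \eqref{hardy} with an exponent larger than $\alpha$, we see that the variables $V^{ij}(y-X^j)$ and $V^{ij}(y+X^i-X^j)$ are uniformly integrable as long as $I(\rho^j)$ stays bounded. They tend to $0$ as $|y|\to\infty$. This gives (ii), by translating a state of $S'$ to infinity.

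Along a narrowly convergent sequence in a sublevel set, the square roots of the densities are bounded in $H^1$. By Rellich's theorem and tightness they converge in $L^2$, so the densities converge in $L^1$. The interactions then converge by uniform integrability, and $I$ is lower semicontinuous.
\end{proof}

We call $(\rho,v)$ \emph{admissible} if the $\rho^i$ are narrowly continuous curves of probability measures which satisfy the constraint in \eqref{var} with $v^i\in L^2(\rho^i_t\dd t)$. Lemma 4.1 of \cite{BCDN} states that, under (A1), the second moments and entropies are then bounded on $[0,T]$, that $I(\rho^i_t)$ is integrable, and that $w^i=v^i-\frac12\nabla\log\rho^i$ satisfies
\begin{equation}\label{bcdn}
\int_0^T\!\!\int|v^i|^2\dd\rho^i_t\dd t=\int_0^T\Big(\int|w^i|^2\dd\rho^i_t+\frac14I(\rho^i_t)\Big)\dd t+\Ent(\rho^i_T)-\Ent(\rho^i_0).
\end{equation}
We have $\partial_t\rho^i+\Div(\rho^iw^i)=0$. Conversely, a solution of this continuity equation starting from $\rho_0$, with $w^i\in L^2(\rho^i_t\dd t)$ and $I(\rho^i_t)$ integrable, gives an admissible pair.

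By the superposition principle \cite[Th.~8.2.1]{AGS}, $\rho^i_t$ is the law of $X^i_t$, where the $X^i$ are independent processes with absolutely continuous paths and $\dot X^i_t=w^i_t(X^i_t)$. Therefore
\begin{equation}\label{action}
\jc_T=\int_0^T\Big(\frac12\E|\dot X_t|^2+\ec(\rho_t)\Big)\dd t+\sum_i\Big(\frac12\Ent(\rho^i_T)-\frac12\Ent(\rho^i_0)+\int g^i\dd\rho^i_T\Big).
\end{equation}

\begin{prop}
Problem \eqref{var} has a minimizer.
\end{prop}

\begin{proof}
The choice $v=0$ has finite cost. In \eqref{action} we have $\ec\ge e_*$, and \eqref{entmom} bounds the final entropies from below by $-C_T\log(2+\int\E|\dot X|^2)$. Hence $\int\E|\dot X|^2$ is bounded along a minimizing sequence. The curves are then equi-H\"older for $\W_2$, with bounded second moments, and a subsequence converges narrowly at every time. The kinetic term and the entropy are lower semicontinuous for this convergence \cite{AGS}. So is $\int\ec(\rho_t)\dd t$, by Lemma \ref{basic} and Fatou's lemma.
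\end{proof}

\section{The stationary problem}\label{sec:stat}

Among the partitions with $\sum_Se(S)=e_*$, take one with the largest number of blocks. By Lemma \ref{basic}(ii) its blocks are stable, so it is a channel.

\subsection{Localization and stable sets}

\begin{lem}\label{ims}
Let $\rho$ be a state of $S$ and $\ell>0$. There are countably many states $\nu_n$, and weights $m_n>0$ of sum $1$, such that $\bigotimes_i\rho^i=\sum_nm_n\bigotimes_i\nu^i_n$, each $\nu^i_n$ has support of diameter at most $\ell$, and
\[
0\le\sum_nm_n\ec_{S'}(\nu_n)-\ec_{S'}(\rho)\le C\ell^{-2}\qquad\text{for all }S'\subset S .
\]
\end{lem}

\begin{proof}
Take smooth functions $\chi_l$, $l\in\mathbb Z^d$, with supports of diameter at most $\ell$, such that $\sum\chi_l^2=1$ and $\sum|\nabla\chi_l|^2\le C\ell^{-2}$. Write $\chi_l^2\rho^i=m^i_l\nu^i_l$ with $\nu^i_l$ a probability density, discarding the terms of zero mass. Since $\sum\chi_l\nabla\chi_l=0$,
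\[
\sum_lm^i_lI(\nu^i_l)=4\sum_l\int\big|\nabla(\chi_l\sqrt{\rho^i})\big|^2=I(\rho^i)+4\int\sum_l|\nabla\chi_l|^2\dd\rho^i .
\]
For $n=(l_i)_{i\in S}$ put $\nu_n=(\nu^i_{l_i})_i$ and $m_n=\prod_im^i_{l_i}$. The interaction is linear in the product measure, so it is reproduced exactly.
\end{proof}

\begin{lem}\label{tail}
If $S$ is stable, then for all $i,j\in S$, all states and all $L>0$,
\[
\Pb(|X^i-X^j|>L)\le C\big(\ec_S(\rho)-e(S)+L^{-2}\big).
\]
\end{lem}

\begin{proof}
We may assume that $i\ne j$ and that $L$ is large. Let $2\delta>0$ be the least value of $e(S')+e(S\setminus S')-e(S)$ over $\emptyset\ne S'\subsetneq S$. Apply Lemma \ref{ims} with $\ell=L/(4N)$.

Suppose that the support of a piece $\nu_n$ contains a point $x$ with $|x^i-x^j|>L$. Join two indices when the corresponding components of $x$ are within distance $L/N$, and let $S'$ be the connected component of $i$. Then $j\notin S'$, and the supports indexed by $S'$ are at distance at least $L/(2N)$ from the others. Hence
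\[
\ec_S(\nu_n)\ge e(S')+e(S\setminus S')-CL^{-\alpha}\ge e(S)+\delta .
\]
The total weight of these pieces is at least $\Pb(|X^i-X^j|>L)$, and the other pieces have energy at least $e(S)$. Averaging gives the claim.
\end{proof}

\begin{lem}\label{ground}
Let $S$ be stable with $|S|\ge2$. Every minimizing sequence for $\ec_S$ has a subsequence which, after a common translation of the populations, converges in $L^1$ to a ground state. Ground states have finite moments of all orders.
\end{lem}

\begin{proof}
By Lemma \ref{tail}, all the differences $X^i_n-X^j_n$ are tight. Fix $i$. Conditioning on another variable, we find $L_1$ and points $x_n$ with $\Pb(|X^i_n-x_n|\le L_1)\ge\frac12$. For $j\ne i$, independence gives
\[
\Pb(|X^j_n-x_n|>L+L_1)\le2\,\Pb(|X^i_n-X^j_n|>L).
\]
So $X^j_n-x_n$ is tight, and hence so is $X^i_n-x_n$. Lemma \ref{basic}(iii) gives the first claim.

If $\phi$ is a ground state, then $\psi=\sqrt{\phi^i}$ solves $-\frac12\Delta\psi+W\psi=\mu\psi$. Here $W=\sum_{j\in S\setminus\{i\}}V^{ij}*\phi^j$ is bounded and vanishes at infinity, and
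\[
\mu=e(S)-\ec_{S\setminus\{i\}}(\phi)\le e(S)-e(S\setminus\{i\})<0 .
\]
Test the equation with $\exp(2f)\psi$, where $f=\sqrt{|\mu|}\min(|x|,n)$. This gives $\int(W+|\mu|/2)\exp(2f)\psi^2\le0$. Thus $\int\exp(2f)\psi^2$ is bounded uniformly in $n$.
\end{proof}

\subsection{Trial states and the non-threshold condition}

Let $P$ be any channel. Fix $a\in\X$, a ground state of each cluster, and a positive definite matrix $\Gamma_i$ for each free $i$. For $t\ge1$ and $c\,t^\beta\le r\le Ct^\beta$, the \emph{trial state} is the family of laws of $X^i=ra^i+Z^i$. Here $(Z^i)_{i\in S}$ follows the ground state if $S$ is a cluster, and $Z^i$ has law $\nc(0,t\Gamma_i)$ if $i$ is free.

\begin{lem}\label{trial}
With a constant depending on the choices above, the trial state has energy
\[
\ec=e_*+\frac{U(a)}{r^\alpha}+\sum_{\free}\Big(\frac{\tr\Gamma_i^{-1}}{8t}+\frac t{2r^{2+\alpha}}\tr\big(D^2_{ii}U(a)\Gamma_i\big)\Big)+O\big(t^{\beta-2}+t^{-\beta-1/2}\big).
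\]
\end{lem}

\begin{proof}
Only the interactions with $i\not\sim j$ have to be expanded. Put $x=r(a^i-a^j)$ and $Z=Z^i-Z^j$. We have $\E|Z|^n\le C_nt^{n/2}$ for all $n$, and $\beta>1/2$. So the probability of the event $\{|Z|>|x|/2\}$ decays faster than any power of $t$. By \eqref{hardy} and H\"older's inequality, so does the contribution of this event to $\E V^{ij}(x+Z)$ and to each moment of $Z$.

On the complement, $V^{ij}(x+Z)$ equals the second-order Taylor polynomial of $c_{ij}|\cdot|^{-\alpha}$ at $x$, up to $O(r^{-1-\alpha}+r^{-3-\alpha}|Z|^3)$. Moreover $\E Z=O(1)$ and $\E[Z\otimes Z]=t\Gamma_i+t\Gamma_j+O(1)$, where we set $\Gamma_l=0$ if $l$ is not free. Finally $r^{-1-\alpha}\le Ct^{\beta-2}$ and $r^{-3-\alpha}t^{3/2}\le Ct^{-\beta-1/2}$.
\end{proof}

\begin{prop}\label{generic}
\begin{enumerate}
\item[(i)] Under (A4) the channel is unique, and $U(a)\ge\eta\sum_{i<j,\,i\not\sim j}|a^i-a^j|^{-\alpha}$ on $\X$.
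\item[(ii)] If the $V^{ij}$ satisfy (A3), then the potentials $V^{ij}+s_{ij}|x|^{-\alpha}$ satisfy (A4) for Lebesgue-almost every $s=(s_{ij})_{i<j}$.
\item[(iii)] (A4) holds with a single block if all $c_{ij}<0$. It holds with any prescribed partition if $V^{ij}=c_{ij}|x|^{-\alpha}$, with $c_{ij}<0$ inside the blocks and $c_{ij}>0$ between them. It holds with all populations free if all $V^{ij}\ge c(1+|x|)^{-\alpha}$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) For trial states, $r^\alpha(\ec-e_*)\to U(a)$ as $t\to\infty$, since $\alpha\beta<1$. Also $X/r\to a$ in probability. The inequality follows from (A4) and Fatou's lemma.

The trial states of another channel $P'$ have $\ec\to e_*$, while $\E|X^i-X^j|^{-\alpha}$ is a positive constant inside each cluster of $P'$. By (A4), $P'$ refines $P$. Both partitions have total energy $e_*$ and the blocks of $P$ are stable, so $P'=P$.

(ii) Each $e(S)$ is a finite concave function of $s$, hence continuous. Let $P$ be a partition with at least two blocks. Let $O_P$ be the closed set of $s$ where $e_*=\sum_{S\in P}e(S)$, and let $\mathbf 1_P$ be the indicator vector of the pairs $i\not\sim j$. In the direction $\mathbf 1_P$, the sum $\sum_{S\in P}e(S)$ is constant, while $e_*$ is non-decreasing and bounded above by this sum. Hence $O_P+t\mathbf 1_P\subset O_P$ for $t\ge0$.

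It follows that the Borel set of $s\in O_P$ with $s-t\mathbf 1_P\notin O_P$ for all $t>0$ meets each line of direction $\mathbf 1_P$ at most once. It is therefore a null set. Take $s$ outside these finitely many null sets, and let $P$ be a channel for $s$. If $P$ has one block, (A4) is trivial. Otherwise $s-\eta\mathbf 1_P\in O_P$ for some $\eta>0$, which is (A4).

(iii) The argument of (i) with $\eta=0$ gives $U\ge0$ for every channel. If all $c_{ij}<0$, a channel must therefore have a single block. The same argument for a subsystem shows that a set with negative internal couplings is stable. This gives the second case, with $\eta=\min_{i\not\sim j}c_{ij}$.

In the third case $e_*=0$. Applying \eqref{hardy} to a cut-off of $\psi=\sqrt{\rho^i}$ gives
\[
\int_{B_1(y)}|x-y|^{-\alpha}\psi^2\dd x\le C\int_{B_2(y)}(|\nabla\psi|^2+\psi^2)\dd x .
\]
Integrating against $\rho^j(\mathrm dy)$, we get $\E|X^i-X^j|^{-\alpha}\le CI(\rho^i)+C\,\E(1+|X^i-X^j|)^{-\alpha}\le C\ec(\rho)$.
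\end{proof}

\section{The trapped problem}\label{sec:trap}

From now on (A4) is in force. By Proposition \ref{generic}(i), $\Phi$ has compact sublevel sets in $\X$, so $\mc$ is compact and non-empty. Since $\Phi$ is real analytic, the \L ojasiewicz inequality \eqref{loja} gives an exponent $p\ge3$ such that
\begin{equation}\label{growth}
\Phi(x)-F\ge c\min\big(1,\dist(x,\mc)\big)^p,\qquad x\in\X .
\end{equation}
If $a\in\mc$ and $i$ is free, minimality gives $\Id+D^2_{ii}U(a)\ge0$. As $1-4/k^2=\gamma^2>0$, the matrices $\Sigma_i(a)$ in \eqref{sigma} are well defined. They and their inverses are bounded and Lipschitz on $\mc$.

Let $\qc(\rho)=\sum_{S\ \mathrm{cluster}}(\ec_S(\rho)-e(S))\ge0$. Then
\begin{equation}\label{split}
\ec(\rho)-e_*=\qc(\rho)+\frac18\sum_{\free}I(\rho^i)+\sum_{i<j,\ i\not\sim j}\E V^{ij}(X^i-X^j).
\end{equation}
By (A3) and (A4), the last sum is at most $C(\ec-e_*)$ in absolute value. Hence
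\begin{equation}\label{qbound}
\qc\le C(\ec-e_*).
\end{equation}

The trap depends on a large parameter $\tau$, which will later be close to the time. Set
\begin{equation}\label{param}
r=(k\tau)^\beta,\quad\omega=r^{-2-\alpha}=\frac1{k^2\tau^2},\quad\theta_*=\frac{k^2}4-1=\frac{(2-\alpha)^2}{8\alpha},\quad\kappa=\min\Big(\frac\gamma{2p},1-\beta\Big).
\end{equation}
Let $\rho$ be a state with finite second moments, let $z\in(\R^d)^N$, and let $a$ be a point of $\mc$ nearest to $z/r$. We define the trapped energy and the defect
\begin{align*}
\kc(\rho,z)&=\ec(\rho)-e_*+\frac\omega2\E|X|^2+\frac{\theta_*\omega}2\E|X-z|^2,\\
\dc(\rho,z)&=\frac{\min(1,|z/r-a|)^p}{r^\alpha}+\frac1{\tau^2}\sum_{\free}\W_2^2\big(\rho^i,\nc(z^i,\tau\Sigma_i(a))\big)+\frac1{\tau^2}\sum_{i\sim j}\E|X^i-X^j|^2+\qc(\rho).
\end{align*}

\begin{prop}\label{sharp}
There is $\tau_0$ such that, for all $\tau\ge\tau_0$ and all $\rho$, $z$, $a$ as above,
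\[
\boxed{\kc(\rho,z)\ge\frac F{r^\alpha}+\frac{b(a)}\tau+c\,\dc(\rho,z)-C\tau^{-1-\kappa}.}
\]
\end{prop}

\begin{proof}
Define $\ell$ by $\ell^2=\tau^{1+\gamma/(2p)}$, and put $\lambda=\ell/r$. As $\tau\to\infty$ we have $\lambda\to0$ and $r^\alpha/\tau\to0$.

\textbf{Localization.} Apply Lemma \ref{ims}, keeping $z$ and $a$ fixed. We get $\kc(\rho,z)\ge\sum m_n\kc(\nu_n,z)-C\tau^{-1-\kappa}$. We also get $\dc(\rho,z)\le\sum m_n\dc(\nu_n,z)$, by the first inequality of that lemma and the convexity of $\W_2^2$. We may therefore assume that each $\rho^i$ has support of diameter at most $\ell$. Let $y=\E X$, so that $|X^i-y^i|\le\ell$.

\textbf{States of high energy.} Suppose $\kc\ge(F+1)r^{-\alpha}$. The four terms of $\dc$ are bounded respectively by
\[
r^{-\alpha},\qquad C\omega\E|X-z|^2+C/\tau,\qquad C\omega\E|X|^2,\qquad C(\ec-e_*).
\]
Thus $\dc\le C\kc$. For large $\tau$,
\[
\kc-Fr^{-\alpha}-b(a)/\tau\ge\kc-(F+\tfrac12)r^{-\alpha}\ge\kc/(2F+2),
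\]
and the claim follows.

\textbf{Geometry of the other states.} Suppose now $\kc<(F+1)r^{-\alpha}$. Then $|y|\le Cr$, and $\qc\le Cr^{-\alpha}$ by \eqref{qbound}. If $i\not\sim j$, (A4) gives $\eta(|y^i-y^j|+2\ell)^{-\alpha}\le(F+1)r^{-\alpha}$. Hence $|y^i-y^j|\ge cr$.

If $i\sim j$, Lemma \ref{tail} gives $\Pb(|X^i-X^j|\le L_1)>0$ for a fixed $L_1$ and all large $\tau$. Hence $|X^i-X^j|\le3\ell$ almost surely. Integrating the bound of Lemma \ref{tail} over $1\le L\le3\ell$, we obtain
\begin{equation}\label{moments}
\E|X^i-X^j|\le C(1+\ell\qc),\qquad\E|X^i-X^j|^2\le C\ell(1+\ell\qc)\qquad(i\sim j).
\end{equation}
Let $\bar y$ be obtained from $y$ by averaging over each block. Then $|y-\bar y|\le C(1+\ell\qc)\le C\ell$, and $\bar y\in\X$.

\textbf{Expansion.} The points $X/r$ and $\bar y/r$ lie within $C\lambda$ of $y/r$. In this ball the derivatives of $\Phi$ up to order three are bounded. Since the $X^i$ are independent, the mixed second-order terms have zero mean, and
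\[
\E\Phi(X/r)=\Phi(y/r)+\frac1{2r^2}\sum_i\tr\big(D^2_{ii}\Phi(y/r)\Cov X^i\big)+O(\lambda^3).
\]
By (A3) and \eqref{split},
\[
\kc=\qc+\frac18\sum_{\free}I(\rho^i)+\frac{\E\Phi(X/r)}{r^\alpha}+\frac{\theta_*\omega}2\Big(|y-z|^2+\sum_i\tr\Cov X^i\Big)+O(r^{-1-\alpha}).
\]
We now replace $\Phi(y/r)$ by $\Phi(\bar y/r)$, drop the covariances of the populations in clusters, and add the third term of $\dc$. By \eqref{moments}, and since $\tr\Cov X^i\le\E|X^i-X^j|^2$ for $j\ne i$, these changes together cost at most
\[
Cr^{-1-\alpha}(1+\ell\qc)\le C\tau^{-1-\kappa}+\qc/2 .
\]
For free $i$ we replace $D^2_{ii}\Phi(y/r)$ by $D^2_{ii}\Phi(a)$. The Hessian of $|x|^{-\alpha}$ is bounded and Lipschitz on $\{|x|\ge c\}$, so this costs at most $Cr^{-\alpha}\lambda^2\delta$, where
\[
\delta=\min\big(1,|y/r-a|+|z/r-a|\big).
\]
Since $\omega(D^2_{ii}\Phi(a)+\theta_*\Id)=\frac14(\tau\Sigma_i(a))^{-2}$, inequality \eqref{osc} applies to each free population with $\Gamma=\tau\Sigma_i(a)$. We obtain
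\begin{equation}\label{almost}
\begin{split}
\kc\ge{}&\frac{\Phi(\bar y/r)}{r^\alpha}+\frac{\theta_*\omega}2|y-z|^2+\frac{b(a)}\tau+\frac c{\tau^2}\sum_{\free}\W_2^2\big(\rho^i,\nc(y^i,\tau\Sigma_i(a))\big)\\
&+\frac1{\tau^2}\sum_{i\sim j}\E|X^i-X^j|^2+\frac\qc2-C\frac{\lambda^3+\lambda^2\delta}{r^\alpha}-C\tau^{-1-\kappa}.
\end{split}
\end{equation}

\textbf{Absorption of the errors.} By the choice of $a$,
\[
|z/r-a|\le\dist(\bar y/r,\mc)+|y-z|/r+C\lambda .
\]
Together with \eqref{growth} and $p\ge3$, this gives
\[
\delta^p\le C\big(\Phi(\bar y/r)-F+|y-z|^2/r^2+\lambda^3\big).
\]
So the first term on the right of \eqref{almost}, plus half of the second, is at least $r^{-\alpha}(F+c\delta^p-C\lambda^3)$. The other half allows us to move the centers of the Gaussians from $y^i$ to $z^i$, after decreasing $c$.

By Young's inequality, $C(\lambda^3+\lambda^2\delta)\le\frac c2\delta^p+C'\lambda^{2p/(p-1)}$. Finally
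\[
r^{-\alpha}\lambda^{2p/(p-1)}=C\tau^{-1-\gamma/(2p-2)}\le C\tau^{-1-\kappa}.
\]
Since $\delta\ge\min(1,|z/r-a|)$, the proof is complete.
\end{proof}

Near the final time we will not be able to afford a positive weight on the variance. Independence allows a slightly negative one. With $z=\E X$, put
\[
\gc_\theta(\rho)=\ec(\rho)-e_*+\frac\omega2\E|X|^2+\frac{\theta\omega}2\E|X-z|^2 .
\]

\begin{cor}\label{theta}
For $\tau\ge\tau_0$, $z=\E X$ and $-\frac1{2N}\le\theta\le\theta_*$,
\[
\gc_\theta(\rho)\ge\frac F{r^\alpha}+\frac{b(a)}\tau+c\,\dc(\rho,z)-\frac C\tau\big(\tau^{-\kappa}+\theta_*-\theta\big).
\]
\end{cor}

\begin{proof}
Let $\bar X=\frac1N\sum X^i$. We have $|X|^2=\sum|X^i-\bar X|^2+N|\bar X|^2$, and by independence $N\E|\bar X|^2\ge\frac1N\E|X-z|^2$. Hence
\[
\gc_{-1/N}(\rho)\ge\widetilde\gc(\rho):=\ec(\rho)-e_*+\frac\omega2\sum_i\E|X^i-\bar X|^2 .
\]
We claim that $\widetilde\gc\ge Fr^{-\alpha}-C/\tau$. By Lemma \ref{ims} it suffices to consider supports of diameter at most $\sqrt\tau$. Since $\widetilde\gc$ is translation invariant, we may also assume $\E\bar X=0$. Then $|\bar X|^2\le\tau$ and $|X-\E X|^2\le N\tau$. Thus $\widetilde\gc(\rho)\ge\kc(\rho,\E X)-C/\tau$, and the claim follows from Proposition \ref{sharp}.

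Now $\gc_\theta=(1-m)\kc(\rho,z)+m\,\gc_{-1/N}$, where $m=(\theta_*-\theta)/(\theta_*+1/N)\in[0,1-c]$. It remains to combine the claim with Proposition \ref{sharp}.
\end{proof}

\section{Long time asymptotics}\label{sec:long}

Problem \eqref{kepler} is solved by the energy relation
\[
\dot r^2=\frac2\alpha r^{-\alpha}(1-\sigma),\qquad\sigma(t):=\Big(\frac{r(t)}{r(T)}\Big)^\alpha,
\]
and $r_T(t)=T^\beta r_1(t/T)$. Define $\tau(t)$ and $\omega(t)$ from $r(t)$ through \eqref{param}. Then $\dot\tau=\sqrt{1-\sigma}$, so $\tau$ is concave. Also $\tau(0)=0$, and $\tau(T)/T$ does not depend on $T$. With $h=\dot r/r=\beta\dot\tau/\tau$, it follows that
\begin{equation}\label{scale}
ct\le\tau\le t,\qquad1-\frac\tau t\le\sigma\le C\Big(\frac tT\Big)^{\alpha\beta},\qquad0\le h\le\frac\beta t .
\end{equation}
Since $r\dot r$ vanishes at both ends, an integration by parts gives
\begin{equation}\label{virial}
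\int_0^T\dot r^2\dd t=\int_0^Tr^{-\alpha}\dd t,\qquad F\int_0^Tr^{-\alpha}\dd t=AT^\gamma .
\end{equation}
Fix $t_0\ge1$, independent of $T$, such that $\tau(t)\ge\tau_0$ for $t\ge t_0$. We take $T\ge4t_0$.

\subsection{Expansion of the minimal cost}

\begin{prop}\label{upper}
$\min\jc_T\le e_*T+AT^\gamma+B\log T+C$.
\end{prop}

\begin{proof}
Choose $a\in\mc$ with $b(a)=b_*$. On $[1,T]$ use the trial states with $r=r(t)$ and $\Gamma_i=\Sigma_i:=\Sigma_i(a)$. They are transported by $w^i=\dot ra^i$ in the clusters, and by $w^i=\dot ra^i+(x-ra^i)/(2t)$ for free $i$. By \eqref{scale}, $t^2\omega=k^{-2}+O(\sigma)$. Lemma \ref{trial} then gives
\begin{align*}
\frac12\E|\dot X|^2+\ec={}&e_*+\frac{\dot r^2|a|^2}2+\frac{U(a)}{r^\alpha}+\frac1{8t}\sum_{\free}\tr\Big(\Sigma_i+\Sigma_i^{-1}+\frac4{k^2}D^2_{ii}U(a)\Sigma_i\Big)\\
&+O\big(\sigma/t+t^{-1-\kappa}\big).
\end{align*}
By \eqref{sigma}, the term with the traces equals $b_*/t$. By \eqref{scale} and \eqref{virial}, the integral over $[1,T]$ is at most $e_*T+AT^\gamma+b_*\log T+C$. The final entropy is $-\frac d2\log T+O(1)$ for a free population and $O(1)$ for the others.

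It remains to join $\rho^i_0$ to $\rho^i_1$ on $[0,1]$. The latter is a bounded translate of a fixed density with finite entropy and second moment. On $[0,\frac13]$ follow the heat flow from $\rho^i_0$, and on $[\frac23,1]$ the reversed heat flow ending at $\rho^i_1$. By \eqref{bcdn} with $v=0$, both have bounded kinetic and Fisher integrals. In between, use the law of $(2-3t)\xi_0+(3t-1)\xi_1+G$, where $\xi_0,\xi_1,G$ are independent with laws $\rho^i_0,\rho^i_1,\nc(0,\frac13\Id)$. Its speed and Fisher information are bounded. We conclude by Lemma \ref{basic}(i) and \eqref{action}.
\end{proof}

For the lower bound we use Jacobi's identity from the calculus of variations,
\begin{equation}\label{jacobi}
|\dot f|^2=|\dot f-qf|^2-(\dot q+q^2)|f|^2+\frac{\mathrm d}{\mathrm dt}\big(q|f|^2\big),
\end{equation}
which turns kinetic energy into a trap. For the barycenters we take $q=h$, which satisfies $\dot h+h^2=-\omega$. For the fluctuations we need the following function.

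\begin{lem}\label{riccati}
There are $\eps\in(0,1)$, independent of $T$, and $q\in C^1((0,T])$ with $0\le q\le h$, such that $\dot q+q^2=-(1+\theta)\omega$, where
\[
-\frac1{2N}\le\theta(t)\le\theta_*,\qquad\theta_*-\theta(t)\le C\sigma(t)^\eps .
\]
\end{lem}

\begin{proof}
Let $\xi_*=(2+\alpha)/4$, $\xi=\xi_*+(1-\xi_*)\sigma^\eps$ and $q=\xi h$. From $h^2=\frac2\alpha\omega(1-\sigma)$ and $\dot\sigma=\alpha h\sigma$ we find
\[
\theta=(1-\xi)\Big(\frac{2\xi}\alpha(1-\sigma)-1\Big)-2\eps(1-\xi_*)(1-\sigma)\sigma^\eps .
\]
The maximum of $\xi\mapsto(1-\xi)(2\xi/\alpha-1)$ is $\theta_*$, and it is attained at $\xi_*$. Hence $0\le\theta_*-\theta\le C\sigma^\eps$.

The first term of $\theta$ is non-negative for $\sigma\le\gamma$, because $2\xi_*(1-\gamma)=\alpha$. For $\sigma\ge\gamma$ it is at least $-(1-\xi)\ge-(1-\gamma^\eps)$. So it suffices to choose $\eps$ with $2\eps+1-\gamma^\eps\le\frac1{2N}$.
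\end{proof}

Given an admissible pair, put $z(t)=\E X_t$ and $Y_t=X_t-z(t)$. Let $a_t$ be a measurable choice of a point of $\mc$ nearest to $z(t)/r(t)$. Let $\dc_t=\dc(\rho_t,z(t))$, with parameter $\tau(t)$, which is defined for almost every $t$. We introduce the non-negative remainder
\[
\rc=\int_0^{t_0}\big(\E|\dot X|^2+\ec(\rho_t)-e_*\big)\dd t+\int_{t_0}^T\Big(|\dot z-hz|^2+\E|\dot Y-qY|^2+\dc_t+\frac{b(a_t)-b_*}t\Big)\dd t .
\]

\begin{lem}\label{calib}
Every admissible pair satisfies
\[
\int_0^T\Big(\frac12\E|\dot X|^2+\ec(\rho_t)-e_*\Big)\dd t\ge AT^\gamma+b_*\log T+c\rc-C .
\]
\end{lem}

\begin{proof}
We have $\E|\dot X|^2=|\dot z|^2+\E|\dot Y|^2$. Apply \eqref{jacobi} to $z$ with the function $h$, and to $Y$ with the function $q$. On $[t_0,T]$ the integrand equals
\[
\frac12|\dot z-hz|^2+\frac12\E|\dot Y-qY|^2+\gc_{\theta(t)}(\rho_t)+\frac12\frac{\mathrm d}{\mathrm dt}\big(h|z|^2+q\,\E|Y|^2\big).
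\]
By Corollary \ref{theta}, Lemma \ref{riccati} and \eqref{scale},
\[
\gc_{\theta(t)}(\rho_t)\ge\frac F{r^\alpha}+\frac{b(a_t)}t+c\,\dc_t-\frac Ct(t^{-\kappa}+\sigma^\eps).
\]
The last term has a bounded integral. The integral of $Fr^{-\alpha}$ over $[t_0,T]$ is at least $AT^\gamma-C$, by \eqref{virial}.

The boundary term at $T$ vanishes, since $h(T)=q(T)=0$. At $t_0$ we use
\[
(\E|X_{t_0}|^2)^{1/2}\le C+\Big(t_0\int_0^{t_0}\E|\dot X|^2\dd t\Big)^{1/2}.
\]
As $\beta<1$, the boundary term there is at least
\[
-\frac\beta{2t_0}\E|X_{t_0}|^2\ge-\frac{1+\beta}4\int_0^{t_0}\E|\dot X|^2\dd t-C .
\]
Adding the integral over $[0,t_0]$ leaves $\frac{1-\beta}4\int_0^{t_0}\E|\dot X|^2\dd t$ and $\int_0^{t_0}(\ec-e_*)\dd t$. This gives the claim.
\end{proof}

In particular $\rc<\infty$. To control the final entropy we need bounds at every time.

\begin{lem}\label{pointwise}
For $t_0\le t\le T/2$,
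\begin{equation}\label{dyadic}
\int_t^{2t}\big(s^{-2}\E|Y_s|^2+\E|\dot Y_s|^2\big)\dd s\le C(1+\rc).
\end{equation}
For $0\le t\le T$ and $i\sim j$,
\begin{equation}\label{width}
\E|Y_t|^2\le C(1+\rc)(1+t),\qquad\E|X^i_t-X^j_t|\le C(1+\rc).
\end{equation}
\end{lem}

\begin{proof}
The second and third terms of $\dc_s$ give $s^{-2}\E|Y_s|^2\le C(\dc_s+1/s)$. Since $q\le1/s$, we obtain \eqref{dyadic}. On $[0,t_0]$ we have $\E|X_t|^2\le C(1+\rc)$, which gives \eqref{width} there. For later times, the first bound in \eqref{width} follows from \eqref{dyadic} and
\[
\Big|\frac{\mathrm d}{\mathrm ds}\E|Y_s|^2\Big|\le s\big(s^{-2}\E|Y_s|^2+\E|\dot Y_s|^2\big).
\]

For the second bound let $Z=X^i-X^j$. Write $\dot X=(\dot z-hz)+(\dot Y-qY)+hz+qY$. The last two terms contribute $h\E Z+q(Z-\E Z)$ to $\dot Z$. The mean square of this contribution is at most $s^{-2}\E|Z_s|^2\le\dc_s$. Hence $\int_{t_0}^T\E|\dot Z|^2\dd s\le C\rc$.

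Fix $t\ge t_0$ and let $L(s)=1+t-s$. Along each path, for almost every $s$,
\[
\frac{\mathrm d}{\mathrm ds}\big(|Z_s|-L(s)\big)_+\le(|\dot Z_s|+1)\mathbf 1_{\{|Z_s|>L(s)\}}\le|\dot Z_s|^2+2\cdot\mathbf 1_{\{|Z_s|>L(s)\}} .
\]
We take expectations and use Lemma \ref{tail}:
\[
\E|Z_t|\le1+\E|Z_{t_0}|+C\rc+C\int_{t_0}^t\big(\qc(\rho_s)+L(s)^{-2}\big)\dd s\le C(1+\rc).\qedhere
\]
\end{proof}

\begin{thm}\label{cost}
Assume (A1)--(A4). For all sufficiently large $T$,
\[
\big|\min\jc_T-e_*T-AT^\gamma-B\log T\big|\le C,
\]
and every minimizer satisfies $\rc\le C$.
\end{thm}

\begin{proof}
Consider an admissible pair. If $i$ is free, \eqref{entmom} and \eqref{width} give
\[
\Ent(\rho^i_T)\ge-\frac d2\log T-C\log(2+\rc).
\]
If $i\sim j$ with $j\ne i$, conditioning on $X^j_T$ gives a point $y$ with $\E|X^i_T-y|\le C(1+\rc)$. Hence $\Ent(\rho^i_T)\ge-C\log(2+\rc)$. Inserting these bounds and Lemma \ref{calib} in \eqref{action}, we find
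\[
\jc_T-e_*T-AT^\gamma-B\log T\ge c\rc-C\log(2+\rc)\ge\frac c2\rc-C' .
\]
Both claims follow from this and Proposition \ref{upper}.
\end{proof}

\subsection{Analysis of the minimizers}

We denote by $\hat\rho^i_t$ the law of $Y^i_t/\sqrt t$, that is, the centered and rescaled population.

\begin{thm}\label{finite}
Assume (A1)--(A4) and let $T$ be sufficiently large. For every minimizer of \eqref{var} there is $a\in\mc$, with $b(a)\le b_*+C/\log T$, such that the following hold.
\begin{enumerate}
\item[(i)] For all $t\in[1,T]$, the barycenters and the total variance satisfy
\[
|z(t)-r_T(t)a|\le C\big(\sqrt t+t^\beta T^{-\kappa}\big),\qquad\E|X_t-z(t)|^2\le Ct .
\]
\item[(ii)] If $i$ is free, then
\[
\int_1^T\W_2^2\big(\hat\rho^i_t,\nc(0,\Sigma_i(a))\big)\frac{\mathrm dt}t\le C .
\]
\item[(iii)] If $S$ is a cluster, then $\E|X^i_t-X^j_t|\le C$ for all $i,j\in S$ and $t\in[0,T]$, and
\[
\int_0^T\big(\ec_S(\rho_t)-e(S)\big)\dd t\le C .
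\]
For every $\delta>0$, the state $(\rho^i_t)_{i\in S}$ is within $L^1$ distance $\delta$ of a ground state, except for a set of times of measure at most $C_\delta$, independent of $T$.
\end{enumerate}
\end{thm}

\begin{proof}
We know that $\rc\le C$. Second moments are bounded on $[0,t_0]$, so in (i) and (ii) we only need to consider $t\ge t_0$.

Let $\zeta=z/r$. Then $r\dot\zeta=\dot z-hz$, and
\begin{equation}\label{shape}
\int_{t_0}^Tt^{2\beta}|\dot\zeta|^2\dd t\le C .
\end{equation}
By the Cauchy--Schwarz inequality, $|\zeta(t)-\zeta(t')|\le Ct^{-\gamma/2}$ for $t_0\le t\le t'\le T$. The first term of $\dc_t$ provides $t_1\in[T/2,T]$ with $|\zeta(t_1)-a_{t_1}|\le CT^{-\gamma/p}$. Put $a=a_{t_1}$. Then
\[
|\zeta(t)-a|\le C(t^{-\gamma/2}+T^{-\kappa}).
\]
With \eqref{width}, this proves (i).

We also get $|a_t-a|\le2|\zeta(t)-a|\le Ct^{-\kappa}$. Since $b$ is Lipschitz, the last term of $\rc$ gives $(b(a)-b_*)\log(T/t_0)\le C$. Since $\Sigma_i$ is Lipschitz, scaling and \eqref{scale} give
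\[
\frac1t\W_2^2\big(\hat\rho^i_t,\nc(0,\Sigma_i(a))\big)\le C\dc_t+\frac Ct(t^{-2\kappa}+\sigma^2),
\]
and (ii) follows.

The two bounds in (iii) come from \eqref{width}, \eqref{qbound} and $\rc\le C$. By Lemma \ref{ground}, a state at distance more than $\delta$ from all ground states has $\ec_S-e(S)\ge c_\delta>0$. This proves the last claim.
\end{proof}

\begin{thm}\label{infinite}
Assume (A1)--(A4). Let $\rho^n$ be minimizers with horizons $T_n\to\infty$. Along a subsequence, $\rho^n_t$ converges narrowly for every $t\ge0$. For any such limit $\rho$ there is $a\in\mc$, with $b(a)=b_*$, such that the following hold as $t\to\infty$.
\begin{enumerate}
\item[(i)] The barycenters satisfy $z(t)=(kt)^\beta a+o(\sqrt t)$.
\item[(ii)] If $i$ is free, the law of $(X^i_t-(kt)^\beta a^i)/\sqrt t$ converges to $\nc(0,\Sigma_i(a))$ in $\W_2$.
\item[(iii)] If $S$ is a cluster, every sequence of times tending to infinity has a subsequence along which $(\rho^i_t)_{i\in S}$, after a common translation, converges narrowly to a ground state.
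\end{enumerate}
\end{thm}

\begin{proof}
For a minimizer, $h|z|\le C$ on $[t_0,T]$ by Theorem \ref{finite}(i). With \eqref{dyadic} and $\rc\le C$, this gives $\int_t^{t+1}\E|\dot X|^2\dd s\le C$ for $0\le t\le T-1$. Using also \eqref{dyadic} and \eqref{width}, we obtain
\begin{equation}\label{holder}
\begin{aligned}
\W_2(\rho^i_t,\rho^i_{t'})&\le C(t'-t)^{1/2}&&\text{for }t\le t'\le t+1\le T,\\
\W_2(\hat\rho^i_t,\hat\rho^i_{t'})&\le C(t'/t-1)^{1/2}&&\text{for }t_0\le t\le t'\le2t\le T .
\end{aligned}
\end{equation}
The first bound gives the convergent subsequence. Second moments are locally bounded, so the barycenters converge too, and \eqref{holder} passes to the limit.

Along a further subsequence, the configurations given by Theorem \ref{finite} converge to some $a\in\mc$, and $b(a)=b_*$. By \eqref{scale}, $r_{T_n}(t)\to(kt)^\beta$. Thus $\zeta(t)=z(t)/(kt)^\beta$ tends to $a$, and it satisfies \eqref{shape} with $T=\infty$ by lower semicontinuity. Therefore
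\[
|\zeta(t)-a|\le Ct^{-\gamma/2}\Big(\int_t^\infty s^{2\beta}|\dot\zeta|^2\dd s\Big)^{1/2}=o(t^{-\gamma/2}).
\]
This is (i), because $\beta-\gamma/2=1/2$.

Let $f(s)=\W_2(\hat\rho^i_{\exp s},\nc(0,\Sigma_i(a)))$. By Theorem \ref{finite}(ii) and Fatou's lemma, $f\in L^2(0,\infty)$. By \eqref{holder}, $f$ is uniformly continuous for large $s$. So $f\to0$, and together with (i) this gives (ii).

By Lemma \ref{basic}(iii) and Fatou's lemma, $\ec_S(\rho_t)-e(S)$ is integrable on $(0,\infty)$. Given $t_l\to\infty$, we can therefore find $t_l'$ with $t_l'-t_l\to0$ and $\ec_S(\rho_{t_l'})\to e(S)$. Lemma \ref{ground} applies along $t_l'$, and \eqref{holder} transfers the narrow convergence to $t_l$.
\end{proof}

\section{Examples}\label{sec:ex}

\textbf{Two populations with Coulomb interaction.} Let $d=3$, $N=2$ and $V^{12}=\mu/|x|$. If $\mu<0$ there is a single cluster, and $\min\jc_T=e_*T+O(1)$.

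If $\mu>0$ both populations are free. The set $\mc$ consists of the pairs $a^1=-a^2$ with $|a^1-a^2|^3=2\mu$, and $F=\frac34(2\mu)^{2/3}$. The solution of \eqref{kepler} is the cycloid $r=R(1-\cos s)$, $t=R^{3/2}(s-\sin s)$ with $0\le s\le\pi$, so $\int_0^1r_1^{-1}\dd t=\pi^{2/3}$. The eigenvalues of $D^2_{ii}U(a)$ are $1,-\frac12,-\frac12$, and $4/k^2=8/9$. Hence \eqref{expansion} reads
\[
\min\jc_T=\frac34(2\pi\mu)^{2/3}\,T^{1/3}+\frac{\sqrt{17}+2\sqrt5-9}6\log T+O(1).
\]
In an infinite horizon limit, the distance between the barycenters is $(9\mu)^{1/3}t^{2/3}+o(\sqrt t)$. Each population is asymptotically Gaussian, with variance $3t/\sqrt{17}$ along the line of centers and $3t/\sqrt5$ in the two orthogonal directions. These variances do not depend on $\mu$.

\textbf{Regular simplices.} Let $N\le d+1$ and $V^{ij}=\mu|x|^{-\alpha}$ with $\mu>0$. Then
\[
\Phi(a)=\frac1{2N}\Big|\sum_ia^i\Big|^2+\sum_{i<j}\Big(\frac\mu{|a^i-a^j|^\alpha}+\frac{|a^i-a^j|^2}{2N}\Big)
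\]
can be minimized term by term. So $\mc$ consists of centered regular simplices, and this is the shape formed by the barycenters.

\textbf{Symmetry breaking.} Let $d\ge2$, let all $V^{ij}$, $g^i$ and $\rho^i_0$ be radial, and suppose that (A4) holds with at least two blocks. Then $0\notin\mc$. By Theorem \ref{finite}(i), every minimizer has $z(T)\ne0$ when $T$ is large. No minimizer is radial, and the rotations of any one of them form a continuum of distinct minimizers. In particular, uniqueness fails for arbitrarily weak Coulomb repulsion once the horizon is long enough.

\appendix
\section{Some classical inequalities}

Let $\mu$ be a probability density on $\R^d$.

The fractional Hardy inequality \cite{He} bounds $\int|x|^{-s}\psi^2$ by $C_s\int|\xi|^s|\hat\psi|^2$ for $0<s<d$. With Jensen's inequality it gives
\begin{equation}\label{hardy}
\sup_y\int|x-y|^{-s}\dd\mu(x)\le C_s\,I(\mu)^{s/2},\qquad0<s<\min(2,d).
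\end{equation}

Let $y\in\R^d$ and $m=\int|x-y|\dd\mu<\infty$. The relative entropy of $\mu$ with respect to the probability density proportional to $\exp(-|x-y|/m)$ is non-negative. Hence
\begin{equation}\label{entmom}
\Ent(\mu)\ge-d\log m-C .
\end{equation}

Suppose that $\mu$ has mean $y$, covariance $\mathsf C$ and finite Fisher information, and let $\Gamma$ be positive definite. Then
\begin{equation}\label{osc}
I(\mu)+\tr(\Gamma^{-2}\mathsf C)-2\tr\Gamma^{-1}=\int\big|\nabla\log\mu+\Gamma^{-1}(x-y)\big|^2\dd\mu\ge\frac{\W_2^2(\mu,\nc(y,\Gamma))}{\|\Gamma\|^2}.
\end{equation}
The equality is an integration by parts. The inequality combines the Gaussian logarithmic Sobolev and Talagrand inequalities; see \cite{OV}.

Finally, let $f$ be real analytic on an open subset of a Euclidean space, with a non-empty zero set, and let $K$ be a compact subset of its domain. By \cite{Lo}, there are $c,p>0$ such that
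\begin{equation}\label{loja}
|f(x)|\ge c\,\dist\big(x,f^{-1}(0)\big)^p,\qquad x\in K .
\end{equation}

\end{document}
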